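# COUNTING EACH PREREQUISITE ONCE: AN ELEMENTARY PROOF OF THE ASSEMBLY GUARANTEE FOR MODEL PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why can a portfolio of language models be chosen greedily, with a certificate, when the value of assembling its answers is not submodular? Anonymous (2026) answer with a logarithmic surrogate that is submodular and bounds the logarithm of that value from below. Their proof uses Harris's correlation inequality and a composition theorem for submodular functions. We prove the full theorem with neither. The success indicator of an assignment is a product of independent bits, some of them repeated. Its probability counts each bit once, while the surrogate counts every repetition, so the lower bound is the inequality $\alpha\ge\alpha^n$. Submodularity follows from one formula for the marginal gain. The only result the proof imports is Jensen's inequality. We also give condensed proofs of the accompanying dichotomy, separation, and hardness theorems.

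## 1 INTRODUCTION

A system that combines language models can return one member's answer, or it can assemble an answer from the partial work of several members. Anonymous (2026), hereafter *the source*, formalize this distinction. They determine when the two designs have the same ceiling (their Theorem 3), show that the best portfolios can differ (Theorem 4), and prove that the assembly ceiling is hard to approximate (Theorem 7). These results lead to their Theorem 9: greedy maximization of a logarithmic surrogate returns a portfolio whose assembly value is certified.

The source does not label any one theorem as its main result. We take Theorem 9 as the target, because it is the guarantee behind the proposed algorithm and its proof has the most machinery. That proof treats success on a subgoal as a general increasing event, and it treats the best competence on a subgoal as a general submodular function. Each generalization then requires a theorem. Both can be avoided, since the event is a single conjunction and the function is a single maximum.

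Our contributions are the following:

- **A lower bound without a correlation inequality.** We compute the success probability of an assignment exactly, in one line. This replaces Harris's inequality and the induction in the source's Lemma 14.
- **A self-contained certificate.** We compute the surrogate's marginal gains directly and write out the classical greedy argument. Every conclusion of Theorem 9 is retained. The source's corrected surrogate (Theorem 18) follows as the case of an edgeless graph.
- **Condensed proofs of the structural results.** We also prove Theorems 3, 4, and 7. Their original proofs are already elementary, and we claim no new method for them. We add one observation: the ceilings coincide whenever the prerequisite graph has a single sink.

## 2 RELATED WORK

**Model Portfolios.** Chen (2026) bounds the accuracy of any policy that returns a member's answer by the probability that some member is correct. Shihab et al. (2026) prove that this coverage, measured against an anchor, is submodular. Zhang et al. (2026) construct proposers that are useless alone but optimal together under a summarizer. The model, the surrogate, and the separating instance below all come from the source. Its proof of Theorem 9 is the only earlier one we know, and it is our point of comparison.

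**Repeated Variables and Greedy Maximization.** Harris (1960) proved that increasing events in a product space are positively correlated. The events needed here are *principal* up-sets (see Riordan & Warnke, 2015), for which the inequality is folklore. Treating repeated occurrences of a variable as independent is the *dissociation* of Gatterbauer & Suciu (2014), whose Theorem 4.8 gives bounds for much more general conjunctions. A sum of maxima is the facility location objective of Cornuéjols et al. (1977), and the greedy recurrence we reproduce is due to Nemhauser et al. (1978). None of these ideas is ours. Our contribution is to show that their most elementary cases prove the whole theorem.

## 3 PRELIMINARIES

**Portfolios and prerequisites.** We keep the source's notation. The pool is $\mathcal M=\{1,\dots,K\}$, and each portfolio $S\subseteq\mathcal M$ is deployed together with an anchor $\Phi$, as $S_\Phi=S\cup\{\Phi\}$. A random query has $L\ge1$ subgoals, ordered by a directed acyclic graph $G$. The set $\mathrm{an}^*(\ell)$ consists of $\ell$ and its ancestors. Member $m$ has intrinsic competences $A_{m\ell}\in\{0,1\}$, which determine its graded competences and its correctness:

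$$B_{m\ell}=\prod_{j\in\mathrm{an}^*(\ell)}A_{mj},\qquad C_m=\prod_{\ell=1}^L B_{m\ell}.\tag{1}$$

**Assembly value and surrogate.** The composer's information is a sigma-field $\mathcal H$. As in the source's proofs, $L$ and $G$ are fixed once we condition on $\mathcal H$. Put

$$\alpha_{m\ell}=\mathbb E[A_{m\ell}\mid\mathcal H],\qquad \nu_{m\ell}=\mathbb E[B_{m\ell}\mid\mathcal H],\qquad g_\ell(S)=\max_{m\in S_\Phi}\nu_{m\ell}.$$

After observing $\mathcal H$, the composer assigns each subgoal to a member. Its optimal value and the surrogate are

$$V_{\mathcal H}(S)=\mathbb E\Big[\max_{\pi:[L]\to S_\Phi}\mathbb E\Big[\prod_\ell B_{\pi(\ell)\ell}\,\Big|\,\mathcal H\Big]\Big],\qquad \mathcal L(S)=\mathbb E\Big[\sum_\ell\log g_\ell(S)\Big].\tag{2}$$

Using $A$ in place of $B$, and hence $\alpha$ in place of $\nu$, gives the *splice-capable* versions $V^\ddagger_{\mathcal H}$ and $\mathcal L^\ddagger$.

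**Ceilings and selection value.** The coverage ceiling, the assembly ceiling, and the value of selection from a signal $Z$ are

$$C(S)=\mathbb E\Big[\max_{m\in S_\Phi}C_m\Big],\qquad V^\dagger(S)=\mathbb E\Big[\prod_\ell\max_{m\in S_\Phi}B_{m\ell}\Big],\qquad F_Z(S)=\mathbb E\Big[\max_{m\in S_\Phi}\mathbb E[C_m\mid Z]\Big].$$

**Greedy.** For a set function $f$, the gain of $m\notin S$ is $f(S\cup\{m\})-f(S)$. The function is *monotone* if gains are nonnegative, *submodular* if they do not increase as $S$ grows, and *normalized* if $f(\emptyset)=0$. Given a budget $1\le k\le K$, greedy starts from $\emptyset$ and adds a member of largest gain $k$ times, breaking ties arbitrarily.

## 4 THE GUARANTEE NEEDS NO CORRELATION INEQUALITY

### 4.1 THE SURROGATE COUNTS SHARED PREREQUISITES REPEATEDLY

**Assumption 1** (Independence and finiteness)**.** The bits $A_{m\ell}$ are independent given $\mathcal H$, and $\mathcal L(\emptyset)>-\infty$.

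This covers the setting of the source's Assumption 8. The difficulty vector there is $\mathcal H$-measurable, so conditioning on it changes nothing. The anchor bound $\alpha_{\Phi\ell}\ge\eta>0$ there gives $\mathcal L(\emptyset)\ge\mathbb E[L^2]\log\eta>-\infty$ when $L$ is bounded. When $L$ is unbounded, the source's statement presupposes finiteness, since it subtracts $\mathcal L(\emptyset)$. Its prefix-support condition is not needed.

**Theorem 2** (Assembly guarantee; Theorem 9 of the source)**.** *Suppose Assumption 1 holds, and let $L_0=\exp\mathcal L(\emptyset)$.*

*(a) Every portfolio satisfies $\log V_{\mathcal H}(S)\ge\mathcal L(S)$. In particular, $L_0\le V_{\mathcal H}(\emptyset)$.*

*(b) The function $\mathcal L-\mathcal L(\emptyset)$ is normalized, monotone, and submodular.*

*(c) If $S^{\rm gr}$ is the output of greedy on $\mathcal L$, and $S^\star$ maximizes $\mathcal L$ over $|S|\le k$, then*

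$$\frac{V_{\mathcal H}(S^{\rm gr})}{L_0}\ \ge\ \left(\frac{\exp\mathcal L(S^\star)}{L_0}\right)^{1-1/e}.\tag{3}$$

The proof takes three short paragraphs in Appendix A.1, and two subgoals already show the idea. Suppose the first is a prerequisite of the second, and one member handles both. Success has indicator $A_1\cdot A_1A_2=A_1A_2$ and probability $\alpha_1\alpha_2$. The surrogate uses the product of marginals, $\alpha_1^2\alpha_2$, which pays for the first subgoal twice. In any graph, such repeated factors are the only difference between the two quantities.

Table 1 compares the proofs. Two imported theorems are removed, a third is proved in place, and no lemma is added.

Table 1: What each proof of the assembly guarantee uses.

| Step | Source (Appendices C.9 and C.10) | This paper (Appendix A.1) |
|---|---|---|
| Product lower bound | Monotonicity of the events, Harris's inequality, and induction over subgoals | $\alpha\ge\alpha^n$, in Eq. (4) |
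| Passing to logarithms | Jensen's inequality | Jensen's inequality |
| Submodularity | The argument of its Theorem 1, then the concave composition theorem (Krause & Golovin, 2014) | One gain formula, Eq. (5) |
| Greedy bound | Cited from Nemhauser et al. (1978) | Their argument, written out in Eq. (6) |

The source's corrected surrogate needs no separate argument for its guarantee.

**Corollary 3** (Corrected surrogate; Theorem 18 of the source)**.** *Under Assumption 1, Theorem 2 also holds for $V^\ddagger_{\mathcal H}$ and $\mathcal L^\ddagger$, and $\mathcal L(S)\le\mathcal L^\ddagger(S)$. The last inequality is strict if, with positive probability, there is a subgoal $\ell$ at which some maximizer of $\nu_{m\ell}$ over $S_\Phi$ fails to maximize $\alpha_{m\ell}$. Such a subgoal must have an ancestor.*

### 4.2 THE CEILINGS ARE A MAX–MIN AND A MIN–MAX

The remaining results use no independence. View $(B_{m\ell})_{m\in S_\Phi,\ell\in[L]}$ as a binary matrix with rows $B_m$. A query is *individually solvable* if some row is all ones, and *collectively solvable* if every column contains a one.

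**Theorem 4** (Dichotomy; Proposition 2 and Theorem 3 of the source)**.** *The gap $V^\dagger(S)-C(S)$ is the probability that a query is collectively but not individually solvable. The ceilings therefore agree on every portfolio exactly when, almost surely, collective solvability implies individual solvability for every portfolio. For this implication it is sufficient, but not necessary, that the rows form a chain in the componentwise order. It is also sufficient that $G$ have a single sink, as it does when $L=1$.*

The single-sink clause extends the source's case $L=1$ and includes all linearly ordered prerequisites. The source models MATH-500 with such an order, so the gap of 0.094 that it estimates there cannot be the true gap of a distribution satisfying Eq. (1).

**Theorem 5** (Separation and hardness; Theorems 4 and 7 of the source)**.** *The function $V^\dagger$ is always monotone. For each $p\in(0,1)$ there is an instance with $K=4$ and $L=k=2$ in which:*

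*(a) No pair is optimal for both $F_Z$ and $V^\dagger$. The values $(F_Z,V^\dagger)$ are $(p,p)$ at every selection optimum and $(0,1)$ at the assembly optimum.*

*(b) $V^\dagger$ is not submodular, and greedy on $V^\dagger$ obtains exactly a fraction $p$ of the optimum.*

*Moreover, a polynomial-time constant-factor approximation of $\max_{|S|\le k}V^\dagger(S)$ would imply $\mathrm P=\mathrm{NP}$, even for deterministic competences.*

Taking $p=0.8$ gives the source's losses of $0.2$ and $0.8$ from using the wrong portfolio. Taking $p=0.6$ gives its greedy ratio below $1-1/e$.

## 5 CONCLUSIONS AND FUTURE WORK

The assembly guarantee rests on two facts: repeating a bit does not change a conjunction, and a new member gains only what it adds above the current maximum. The first fact relies on the conjunctive form of Eq. (1). If a subgoal could be reached through alternative sets of prerequisites, its indicator would no longer be a single product. The source's argument through Harris's inequality would still apply in that larger model, while ours would not apply directly. As in the source, Eq. (3) compares greedy with the optimum of the surrogate. Finding useful conditions under which it also controls the optimum of $V_{\mathcal H}$ is left for future work.

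## A PROOFS

### A.1 PROOF OF THEOREM 2

*(a) Lower bound.* Condition on $\mathcal H$ and fix an assignment $\pi$. Expand $\prod_\ell B_{\pi(\ell)\ell}$ by Eq. (1). Let $I$ be the set of pairs $(m,j)$ for which $A_{mj}$ occurs, and let $n_{mj}\ge1$ be its number of occurrences. Since $A_{mj}^{n_{mj}}=A_{mj}$, independence gives

$$\mathbb E\Big[\prod_\ell B_{\pi(\ell)\ell}\,\Big|\,\mathcal H\Big]=\prod_{(m,j)\in I}\alpha_{mj}\ \ge\ \prod_{(m,j)\in I}\alpha_{mj}^{n_{mj}}=\prod_\ell\prod_{j\in\mathrm{an}^*(\ell)}\alpha_{\pi(\ell)j}=\prod_\ell\nu_{\pi(\ell)\ell}.\tag{4}$$

Maximizing over $\pi$, taking expectations, and applying Jensen's inequality $\mathbb E e^Y\ge e^{\mathbb EY}$ gives

$$V_{\mathcal H}(S)\ \ge\ \mathbb E\prod_\ell g_\ell(S)\ \ge\ \exp\mathcal L(S).$$

*(b) Submodularity.* Since $g_\ell(\emptyset)\le g_\ell(S)\le1$ and $\mathcal L(\emptyset)$ is finite, every $\mathcal L(S)$ is finite and every $g_\ell(S)$ is almost surely positive. Adding $m$ replaces $g_\ell(S)$ by $\max\{g_\ell(S),\nu_{m\ell}\}$, so

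$$\mathcal L(S\cup\{m\})-\mathcal L(S)=\mathbb E\sum_\ell\log\max\Big\{1,\frac{\nu_{m\ell}}{g_\ell(S)}\Big\}.\tag{5}$$

This gain is nonnegative, and it does not increase as $S$ grows. Subtracting $\mathcal L(\emptyset)$ normalizes the function without changing its gains.

*(c) Certificate.* Let $S_t$ be the greedy set after $t$ steps, and put $r_t=\mathcal L(S^\star)-\mathcal L(S_t)\ge0$. For $t<k$, add the at most $k$ members of $S^\star\setminus S_t$ to $S_t$ one at a time. By (b), each gains no more than it would at $S_t$, and hence no more than the greedy gain $r_t-r_{t+1}\ge0$. Therefore

$$r_t\ \le\ \mathcal L(S_t\cup S^\star)-\mathcal L(S_t)\ \le\ k\,(r_t-r_{t+1}),\tag{6}$$

so $r_k\le(1-1/k)^kr_0\le r_0/e$. By (a),

$$\log\frac{V_{\mathcal H}(S_k)}{L_0}\ \ge\ r_0-r_k\ \ge\ (1-1/e)\,r_0.$$

Since $e^{r_0}=\exp\mathcal L(S^\star)/L_0$, exponentiating gives Eq. (3). □

### A.2 PROOF OF COROLLARY 3

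From $B_{m\ell}\le A_{m\ell}$ we get $\nu_{m\ell}\le\alpha_{m\ell}$, and so $\mathcal L\le\mathcal L^\ddagger$. In particular $\mathcal L^\ddagger(\emptyset)$ is finite. Deleting every edge of $G$ turns $B$ into $A$, so Theorem 2 for the edgeless graph is the first claim.

If $m$ maximizes $\nu_{m\ell}$ but not $\alpha_{m\ell}$, then $g_\ell(S)\le\alpha_{m\ell}<\max_{m'\in S_\Phi}\alpha_{m'\ell}$. Both surrogates are finite, so they differ when this happens with positive probability. It cannot happen at a subgoal without ancestors, where $\nu_{m\ell}=\alpha_{m\ell}$ for all $m$. □

### A.3 PROOF OF THEOREM 4

The indicators of individual and collective solvability are

$$c=\max_{m\in S_\Phi}\min_\ell B_{m\ell}\ \le\ \min_\ell\max_{m\in S_\Phi}B_{m\ell}=v.$$

A product of bits equals their minimum, so $V^\dagger(S)-C(S)=\mathbb E[v-c]=\mathbb P[v=1,\,c=0]$. There are finitely many portfolios, so all these probabilities vanish exactly when, almost surely, $v=c$ for every $S$.

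If the rows form a chain, both $c$ and $v$ equal the least entry of the top row. A chain is not necessary: on an edgeless graph, the rows $B_\Phi=(1,1)$, $B_1=(1,0)$, $B_2=(0,1)$ give $c=v=1$ for every $S$. If $G$ has a single sink $s$, then $\mathrm{an}^*(s)=[L]$, so $B_{ms}=C_m$ and $v\le\max_mB_{ms}=c$. □

### A.4 PROOF OF THEOREM 5

Each factor $\max_{m\in S_\Phi}B_{m\ell}$ is nondecreasing in $S$, so $V^\dagger$ is monotone. Both constructions below are the source's and use edgeless graphs with an anchor that always fails.

*Separation.* Let $Z\sim\mathrm{Bernoulli}(p)$. Take two generalists with row $(Z,Z)$ and specialists $s_1,s_2$ with rows $(1,0)$ and $(0,1)$. For $|S|\le2$,

$$\big(F_Z(S),V^\dagger(S)\big)=\begin{cases}(p,p)&\text{if }S\text{ contains a generalist},\\ (0,1)&\text{if }S=\{s_1,s_2\},\\ (0,0)&\text{otherwise.}\end{cases}$$

This proves (a). For (b), the gain of $s_2$ is $0$ at $\emptyset$ and $1$ at $\{s_1\}$. Greedy starts with a generalist and therefore ends at value $p$, while the optimum is $1$.

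*Hardness.* Given $T_1,\dots,T_K\subseteq[L]$ and $k$, it is NP-complete to decide whether at most $k$ of the sets cover $[L]$ (Karp, 1972). Let $B_m$ be the indicator vector of $T_m$. Then $V^\dagger(S)$ is $1$ if $S$ indexes a cover and $0$ otherwise. Any approximation with a positive ratio distinguishes an optimum of $1$ from an optimum of $0$, and so decides the problem. □
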